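# UNDER THE TOTAL VARIATION PRIOR, MAP DENOISING OF LARGE IMAGES LOSES 3 dB IN STRONG NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Total Variation (TV) prior yields two denoising filters: the posterior mode (TV-MAP, or ROF) and the posterior mean (TV-LSE). The mean is designed to minimize the square error on images drawn from the prior, and we ask by how much it wins. We consider the isotropic prior $e^{-\beta TV}$ on $n\times n$ images ($n$ a power of two) and Gaussian noise of standard deviation $\sigma$, and we let $\kappa=\beta\sigma$ tend to infinity with $n\ge\kappa^2$. We prove that the mean square errors per pixel are equivalent to $g\beta^{-2}\log\kappa$ for TV-LSE and to $2g\beta^{-2}\log\kappa$ for TV-MAP, with the same constant $g$. The most likely image is thus asymptotically as inaccurate as a single random draw from the posterior. In the same regime, the best ROF weight has order $\sigma(\log\kappa)^{3/4}$, far below the Bayesian weight $2\beta\sigma^2$, and it recovers the loss to first order. We also find the error of TV-LSE over a range of mismatched hyperparameters.

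## 1. INTRODUCTION

The denoising model of Rudin, Osher and Fatemi (ROF) [16] computes the Maximum A Posteriori (MAP) estimate associated with a Total Variation (TV) prior. Louchet and Moisan [13, 14] replaced the posterior mode by the posterior mean, and proved that the resulting filter, TV-LSE, is free of staircasing. They derive it by minimizing a Bayes risk, namely the mean square error when the clean image follows the TV prior. Their comparison of the two filters then concerns artifacts, and leaves a basic question aside: *how large is this risk, and how much of it does the MAP lose?*

Several works bear on this question. Gribonval [9] pointed out that a penalty need not be the logarithm of the prior on which it performs well. Gaps between mode and mean have been observed numerically for one-dimensional signals with independent increments [11] and for learned Markov fields [17]. In dimension one, the two TV estimates require incompatible scalings under mesh refinement [12]. For every convex prior, Darbon and Langlois [7] bound their squared distance by $\sigma^2$ per pixel. The risk bounds of [10, 18] concern ROF on deterministic images, and are sharp up to logarithmic factors. Under the TV prior, the whole risk turns out to be one such factor. To our knowledge, its asymptotic value was not known for either filter in dimension two.

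In this paper, we compute both risks for the isotropic discrete TV of [13], on squares whose side $n$ is a power of two. Let $\beta$ be the parameter of the prior and $\sigma$ the noise level. When $\kappa=\beta\sigma\to\infty$ and $n\ge\kappa^2$, we show that

$$\frac{\text{risk of TV-MAP}}{\text{risk of TV-LSE}}\longrightarrow 2 .$$

The reason is that the prior puts asymptotically the same variance in every octave. TV-LSE discards the scales below $\kappa$ pixels, whereas TV-MAP discards those below $\kappa^2$ pixels, hence twice as many octaves. Section 2 defines the risks. Section 3 computes the variance per octave. Section 4 treats the two-parameter family of filters (Theorem 1), the factor two (Theorem 2), and the optimal ROF weight (Theorem 3).

Several tools are borrowed. The Gaussian mixture representation of gradient fields comes from [3, 5]. Armstrong and Wu [1] used it to prove a Gaussian scaling limit for the *anisotropic* TV prior in infinite volume. We need the isotropic prior, with free boundary and uniformly in the image size, so we give a separate proof. It uses the FKG property of the mixing variables, as in [6], and classical corrector arguments [2]. The exponent $3/4$ comes from a theorem of Ding and Wirth [8], already applied to ROF by Zhang [18].

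## 2. BAYES RISK OF TV DENOISING

Let $\Omega=\{0,\dots,n-1\}^2$, where $n$ is a power of two, and let $N=n^2$. For an image $h:\Omega\to\mathbb R$, put

$$Dh(x)=\big(h(x+e_i)-h(x)\big)_{i=1,2},\qquad TV(h)=\sum_{x\in\Omega}|Dh(x)|.$$

Here $|\cdot|$ is the Euclidean norm, and differences that leave $\Omega$ are set to zero. A pixel is *inner* if it is in neither the last row nor the last column. We write $D^*$ for the adjoint of $D$, and $\|h\|^2=\sum_xh(x)^2$.

The clean image $u$ has density proportional to $e^{-\beta TV(u)}$ on the space of zero-mean images. We observe $u_0=u+\sigma Z$, where $Z$ is an independent standard Gaussian white noise. For $s>0$, let $\hat u(\lambda,s)$ be the mean of the density on $\mathbb R^\Omega$ proportional to

$$\exp\left(-\frac{\|h-u_0\|^2+\lambda TV(h)}{2s^2}\right).\tag{1}$$

Let $\hat u(\lambda,0)$ be the minimizer of $\|h-u_0\|^2+\lambda TV(h)$, that is, the ROF filter. As suggested in [13], $s$ is a free hyperparameter that may differ from $\sigma$. The risk per pixel is

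$$R(\lambda,s)=\frac1N\,\mathbb E\|\hat u(\lambda,s)-u\|^2 .$$

Bayes' formula prescribes $\lambda=2\beta\sigma^2$, so we set

$$R_{LSE}=R(2\beta\sigma^2,\sigma),\qquad R_{MAP}=R(2\beta\sigma^2,0).$$

We shall compare these filters with block averaging. For real $1\le L\le n$, let $P_L$ average an image over the dyadic blocks whose side is the largest power of two not exceeding $L$. Define

$$V(L)=\frac{\beta^2}{N}\,\mathbb E\|u-P_Lu\|^2 .\tag{2}$$

Multiplying gray levels by $\beta$ replaces $(\beta,\sigma,\lambda,s,R)$ by $(1,\kappa,\beta\lambda,\beta s,\beta^2R)$ and leaves $V$ unchanged. **We therefore take $\beta=1$ in Section 3 and in all proofs.** The letters $c,C$ denote positive absolute constants.

## 3. THE TV PRIOR ACROSS SCALES

### 3.1 A mixture of Gaussian fields

Let $\gamma(r)=(2\pi r)^{-1/2}e^{-r/2}$ be the $\chi^2_1$ density. For $t\ge0$,

$$e^{-t}=\int_0^\infty e^{-t^2/(2r)}\gamma(r)\,dr.\tag{3}$$

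If $r$ has density proportional to this integrand and $w=1/r$, then

$$\mathbb Er=1+t,\qquad \mathbb Ew=t^{-1},\qquad \mathbb Ew^2=t^{-2}+t^{-3}.\tag{4}$$

We attach such a variable $r_x=1/w_x$ to each pixel, with $t=|Du(x)|$. Given $r=(r_x)$, the image $u$ is centered Gaussian, with precision matrix $\Lambda_r$ defined by

$$\langle h,\Lambda_rh\rangle=\mathcal D_r(h):=\sum_xw_x|Dh(x)|^2 .$$

This is the energy of an electrical network in which the edges $\{x,x+e_1\}$ and $\{x,x+e_2\}$ have conductance $w_x$. For zero-mean $f$, the Dirichlet and Thomson principles give

$$\operatorname{Var}(\langle u,f\rangle\mid r)=\max_h\big[2\langle f,h\rangle-\mathcal D_r(h)\big]=\min_{D^*q=f}\sum_xr_x|q(x)|^2.\tag{5}$$

By the matrix-tree theorem, the density of $r$ is proportional to

$$T_G(w)^{-1/2}\prod_x\gamma(r_x),\tag{6}$$

where $T_G$ is the spanning tree polynomial of the grid graph $G$ of $\Omega$.

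**Lemma 1** *Each $r_x$ lies stochastically between $\chi^2_1$ and $\chi^2_3$. For inner pixels, $\mathbb Ew_x^{5/4}\le C$.*

Proof — The polynomial $T_G$ has degree at most two in $w_x$, with nonnegative coefficients. The conditional density of $r_x$ given the other variables is therefore $\gamma(r)$ times a nondecreasing function, and also $r\gamma(r)$ times a nonincreasing function. This proves the first claim.

Next, consider a probability density $e^{-\Phi_1-\Phi_2}$ on $\mathbb R^2$, where $\Phi_1$ is convex and $K$-Lipschitz and $\Phi_2$ is a convex quadratic with Hessian at most $I$. At a mode $p$ we have $|\nabla\Phi_2(p)|\le K$. The density at $p+a$ is thus at least $e^{-2K|a|-|a|^2/2}$ times its maximum, so this maximum is bounded in terms of $K$.

Normalize $u$ by $u(x)=0$, which does not change the law of $Du$, and condition on all pixels except $x+e_1$ and $x+e_2$. The preceding remark, with $\Phi_2=0$, shows that $Du(x)$ has a density bounded by $C$. By (4) and Hölder's inequality, $\mathbb E(w_x^{5/4}\mid u)\le C(1+|Du(x)|^{-3/2})$. This singularity is integrable in the plane. □

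### 3.2 The limit of large images

Let $(\theta_xr)_z=r_{x+z}$, and let $\mathcal C$ be the set of bounded Lipschitz functions of finitely many $r_z$.

**Lemma 2** *There is a stationary ergodic law $\mu$ on $(0,\infty)^{\mathbb Z^2}$, with $\mathbb E_\mu r_0=2$ and $\mathbb E_\mu w_0<\infty$, such that for every $F\in r_0\mathcal C\cup w_0\mathcal C$,*

$$\frac1N\sum_x\big|\mathbb EF(\theta_xr)-\mathbb E_\mu F\big|\xrightarrow[n\to\infty]{}0.$$

*The sum runs over those $x$ for which $F(\theta_xr)$ involves only inner pixels.*

Proof — 1) *Monotonicity.* For a square $S$ of side $M$, let $G_S$ be the graph formed by the edges $\{x,x+e_i\}$, $x\in S$, $i=1,2$. Let $\mu_S$ be the law (6) associated with $G_S$. The first claim of Lemma 1 holds for $\mu_S$ as well.

The derivative $\partial_{w_x}\log T_G$ is the sum of the effective resistances across the edges of $x$. By Rayleigh's principle, it decreases when a conductance increases or when the graph is enlarged. Hence the logarithm of (6) has nonnegative mixed derivatives, and $\mu_S$ satisfies the FKG inequality. Moreover, if $G_S\subset G$, then $(T_G/T_{G_S})^{-1/2}$ is nonincreasing in $(r_x)_{x\in S}$. By FKG, under the law associated with $G$, the conditional law of $(r_x)_{x\in S}$ given the other variables is stochastically dominated by $\mu_S$.

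The marginals of $\mu_S$ thus decrease as $S$ grows, and they are tight. Their limit $\mu$ does not depend on the exhausting squares, so it is stationary. Successive conditioning shows that $\mu$ is dominated by the product $\nu_M$ of the laws $\mu_S$ over a tiling by squares of side $M$.

2) *The mean is explicit.* If $G$ has $|G|$ vertices, then $T_G$ is homogeneous of degree $|G|-1$. By scaling in (6), $\sum_x\mathbb Er_x$ equals the number of variables plus $|G|-1$. The average of $\mathbb Er_x$ is therefore $2-1/N$ in $\Omega$, and $2+O(1/M)$ under $\mu_S$.

Under $\mu_S$, each mean lies in $[\mathbb E_\mu r_0,3]$, and it approaches $\mathbb E_\mu r_0$ far from the boundary of $S$. Hence $\mathbb E_\mu r_0=2$. In $\Omega$, domination gives $\mathbb Er_x\le2+o(1)$ as the distance from $x$ to the boundary grows, and $\mathbb Er_x\le3$ everywhere. Since the average tends to $2$,

$$\frac1N\sum_x|\mathbb Er_x-2|\to0.\tag{7}$$

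3) *Convergence.* Suppose that $\nu'$ dominates $\nu$ and that $|F(r)-F(r')|\le\sum c_z|r_z-r'_z|$. A monotone coupling gives

$$|\mathbb E_{\nu'}F-\mathbb E_\nu F|\le\sum_zc_z(\mathbb E_{\nu'}r_z-\mathbb E_\nu r_z).\tag{8}$$

For $F\in\mathcal C$, apply this to the law of $\theta_xr$ and to $\mu_S$, where $S$ is a centered square and $x+S$ consists of inner pixels. Average over $x$, use (7), and then let $S$ grow. This proves the stated convergence for $F\in\mathcal C$. The moment bounds of Lemma 1 pass to $\mu$, and they allow us to include the factors $r_0$ and $w_0$ by truncation.

4) *Ergodicity.* Let $F_k$ be the average of $F\circ\theta_x$ over a square of side $k$, with $F\in\mathcal C$. Its variance under $\nu_M$ tends to zero as $k\to\infty$. Applying (8) to $|F_k-\mathbb E_{\nu_M}F_k|$ gives $\limsup_k\mathbb E_\mu|F_k-\mathbb E_\mu F|\le C_F/M$. Since $M$ is arbitrary, $\mu$ is ergodic. □

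### 3.3 Effective conductivity

For a function $\phi$ of $r$, set $D_i\phi=\phi\circ\theta_{e_i}-\phi$ and $D_i^*\phi=\phi\circ\theta_{-e_i}-\phi$. Both here and on $\mathbb Z^2$, put $D^\perp=(D_2^*,-D_1^*)$, so that $D^*D^\perp=0$.

**Lemma 3** *There is a symmetric matrix $A\ge I/2$ such that, for every $\varepsilon>0$, some $\phi_1,\phi_2,\psi_1,\psi_2\in\mathcal C$ satisfy, for all $\xi\in\mathbb R^2$,*

$$\mathbb E_\mu\, w_0\Big|\xi+\sum_i\xi_iD\phi_i\Big|^2\le\xi\cdot A\xi+\varepsilon|\xi|^2,\qquad
\mathbb E_\mu\, r_0\Big|\xi+\sum_i\xi_iD^\perp\psi_i\Big|^2\le\xi\cdot A^{-1}\xi+\varepsilon|\xi|^2 .$$

Proof — We work in the Hilbert space of random vectors with $\|F\|_w^2=\mathbb E_\mu w_0|F|^2<\infty$. For such $F$, both $F$ and $w_0F$ are integrable. Let $\mathcal G$ and $\mathcal K$ be the closures of $D\mathcal C$ and $r_0D^\perp\mathcal C$. These subspaces are orthogonal. Let $\mathcal H=(\mathcal G\oplus\mathcal K)^\perp$.

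1) *If $F\in\mathcal H$ and $\mathbb E_\mu F=0$, then $F=0$.* Orthogonality gives $D_2F_1=D_1F_2$ and $D^*(w_0F)=0$. So there is a random function $\chi$ on $\mathbb Z^2$ with $\chi(0)=0$, $D\chi(x)=F\circ\theta_x$ and $D^*(wD\chi)=0$.

By the mean ergodic theorem, $\chi(ke_i)/k$ converges in $L^1$. Shifting by $e_j$ changes $\chi(ke_i)$ by $F_j\circ\theta_{ke_i}-F_j$, which is bounded in $L^1$. The limit is therefore invariant under both shifts, and equals $\mathbb E_\mu F_i=0$. It follows that $\mathbb E_\mu|\chi(x)|=o(|x|)$.

Let $\tilde\chi$ be $\chi$ clipped to $[-\delta k,\delta k]$. Let $\zeta\ge0$ be a $1/k$-Lipschitz cutoff, equal to $1$ on $[-k,k]^2$ and to $0$ outside $[-2k,2k]^2$. Testing the equation against $\zeta\tilde\chi$ yields

$$\sum_x\zeta(x)\,w_x\,D\chi(x)\cdot D\tilde\chi(x)\le C\delta\sum_{|x|_\infty\le2k+1}|w_xD\chi(x)| .$$

All terms on the left are nonnegative. Uniformly for $|x|_\infty\le k$, the probability of clipping at $x$ or at a neighbor tends to zero, and the variables $w_x|D\chi(x)|^2$ are identically distributed and integrable. Taking expectations, dividing by $k^2$ and letting $k\to\infty$ gives $\|F\|_w^2\le C\delta\,\mathbb E_\mu|w_0F|$. As $\delta$ is arbitrary, $F=0$.

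2) For a constant vector $\xi$, let $F_\xi=\xi-\Pi_{\mathcal G}\xi$, where $\Pi$ denotes orthogonal projection. Then $F_\xi\in\mathcal H$ and $\mathbb E_\mu F_\xi=\xi$. Define $A$ by $\xi\cdot A\xi=\|F_\xi\|_w^2$. We have $\mathbb E_\mu w_0F_\xi=A\xi$, and the Cauchy–Schwarz inequality gives $|\xi|^2\le2\,\xi\cdot A\xi$. Approximating the $\Pi_{\mathcal G}e_i$ proves the first inequality.

3) The vector $F=r_0\eta-\Pi_{\mathcal K}(r_0\eta)$ also belongs to $\mathcal H$, and $\mathbb E_\mu w_0F=\eta$. By 1), $F=F_\xi$ for some $\xi$, and then $A\xi=\eta$. Hence $\|F\|_w^2=\eta\cdot A^{-1}\eta$. Approximating the $\Pi_{\mathcal K}(r_0e_i)$ proves the second inequality. □

### 3.4 The variance of an octave

Let $f$ range over the three Haar functions of $[0,1)^2$, with values $\pm1$. For a dyadic block $B$ with corner $z$ and side $\ell=2^j\ge2$, put

$$f_B(x)=f\big((x-z)/\ell\big),\qquad X_{B,f}=\ell^{-2}\langle u,f_B\rangle.$$

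Then $P_{\ell/2}u-P_\ell u=\sum_{B,f}X_{B,f}f_B$. By orthogonality,

$$V(L)=\sum_{2\le2^j\le L}a_j,\qquad a_j=\frac{\ell^2}{N}\sum_{B,f}\mathbb EX_{B,f}^2 .$$

Each $f_B$ sums to zero along all rows or along all columns. Its partial sums in that direction give a field $q_{B,f}$ supported in $B$, with

$$D^*q_{B,f}=\ell^{-2}f_B,\qquad|q_{B,f}|\le1/(2\ell).\tag{9}$$

By (5), Lemma 1 and conditional Gaussianity,

$$\mathbb EX_{B,f}^4\le C,\qquad a_j\le C.\tag{10}$$

**Proposition 1** *Let $g=1/(2\pi\sqrt{\det A})\in(0,1/\pi]$. Then $a_j\to g\log2$ when $j\to\infty$ and $n/2^j\to\infty$. Consequently $V(L)\sim g\log L$ as $L\to\infty$, uniformly in $n\ge L$.*

Proof — Fix $f$ and the functions of Lemma 3, and write $t=(x-z)/\ell$. The test functions below live within distance $O(\ell)$ of $B$. They involve only inner pixels, except for a vanishing proportion of blocks, which we discard using (10). In this proof, implied constants may depend on the test functions.

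1) For $H\in C_c^\infty(\mathbb R^2)$, insert in (5) the function

$$h(x)=H(t)+\ell^{-1}\sum_i\partial_iH(t)\,\phi_i(\theta_xr).$$

We have $\ell^{-2}\langle f_B,h\rangle=\int fH+O(1/\ell)$ and

$$\ell Dh(x)=\nabla H(t)+\sum_i\partial_iH(t)\,(D\phi_i)(\theta_xr)+O(1/\ell).$$

Each pixel meets a bounded number of these supports. After averaging over $B$, Lemma 2 thus allows us to replace local expectations by expectations under $\mu$. Letting $\varepsilon\to0$ afterwards, we see that the lower limit of the average of $\mathbb EX_{B,f}^2$ is at least

$$2\int fH-\int\nabla H\cdot A\nabla H.\tag{11}$$

2) We have $\ell q_{B,f}(x)=Q^0(t)+O(1/\ell)$, where $Q^0$ is bounded, piecewise continuous and compactly supported, and $-\operatorname{div}Q^0=f$. For $\Psi,\tilde Q_1,\tilde Q_2\in C_c^\infty$, insert in (5) the field

$$q=q_{B,f}+D^\perp\Big[\Psi(t)+\ell^{-1}\sum_i\tilde Q_i(t)\,\psi_i(\theta_xr)\Big].$$

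It satisfies the constraint, since $D^*D^\perp=0$. With $Q=Q^0+(-\partial_2\Psi,\partial_1\Psi)$,

$$\ell q(x)=Q(t)+\sum_i\tilde Q_i(t)\,(D^\perp\psi_i)(\theta_xr)+O(1/\ell).$$

Average over $B$ and apply Lemma 2. Then let $\tilde Q\to Q$ in $L^2$, and finally $\varepsilon\to0$. The upper limit of the average of $\mathbb EX_{B,f}^2$ is at most

$$\int Q\cdot A^{-1}Q.\tag{12}$$

3) By the Helmholtz decomposition of $L^2(\mathbb R^2;\mathbb R^2)$, the supremum of (11) over $H$ equals the infimum of (12) over $\Psi$. Their common value is $\iint f(t)f(t')\Gamma(t-t')$, where $\Gamma(t)=-g\log|A^{-1/2}t|$ is the fundamental solution of $-\operatorname{div}A\nabla$. Now $\sum_ff(t)f(t')$ equals $3$ if $t,t'$ lie in the same quadrant of the unit square, and $-1$ otherwise. Hence

$$\lim a_j=\iint_{[0,1)^2\times[0,1)^2}\big[\Gamma((t-t')/2)-\Gamma(t-t')\big]\,dt\,dt'=g\log2.$$

The statement on $V$ follows by summation, using (10) for the first and last octaves. □

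## 4. RISK OF TV-LSE AND TV-MAP

### 4.1 Splitting the data

We use the dual norm $\|k\|_*=\sup\{\langle k,h\rangle:TV(h)\le1\}$, as in [15]. Note that $\|D^*q\|_*\le\max|q|$. We also need the following result.

**Ding–Wirth estimate** [8, Theorem 1.6]. *For i.i.d. standard Gaussian variables $Z(x)$, let $W_M$ be the maximum of $\sum_{x\in U}Z(x)/|\partial U|$ over connected sets $U\subset[-M,M]^2\cap\mathbb Z^2$ containing $0$. Here $|\partial U|$ counts the edges of $\mathbb Z^2$ with exactly one endpoint in $U$. For $M\ge3$,*

$$c(\log M)^{3/4}\le\mathbb EW_M\le C(\log M)^{3/4}.$$

Since $|\partial U|\ge4\sqrt{|U|}$, the variable $W_M$ is a $1/4$-Lipschitz function of $Z$.

**Lemma 4** *Let $\ell\le n$ be a power of two.*

*(i) We can write $u-P_\ell u=k_1+\rho_1$, with $P_\ell k_1=0$, $\|k_1\|_*\le\ell/4$ and $\mathbb E\|\rho_1\|^2\le CN$.*

*(ii) There is a random image $v$ with $\mathbb E\|v-P_\ell u\|^2\le CN$ and $\mathbb E|Dv(x)|^2\le C/\ell^2$ for all $x$. If $\ell=n$, we can take $v=0$.*

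*(iii) If $n\ge\kappa$ and $\kappa$ is large enough, we can write $\kappa Z=k_2+\rho_2$, with $\|k_2\|_*\le C_1\kappa(\log\kappa)^{3/4}$ and $\mathbb E\|\rho_2\|^2\le CN$, where $C_1$ is absolute.*

Proof — (i) Write $\ell=2^J$. Put a Haar term of scale $2^j\le\ell$ in $k_1$ if $|X_{B,f}|\le t_j:=2^{(J-j)/2}/24$, and in $\rho_1$ otherwise. By (9), $\|k_1\|_*\le3\sum_{j\le J}2^{j-1}t_j\le\ell/4$. By orthogonality and (10), $\mathbb E\|\rho_1\|^2\le CN\sum_{j\le J}t_j^{-2}\le CN$.

(ii) The difference between the means of $u$ on two adjacent blocks has second moment at most $C$. This follows from (5), with a field that runs straight across both blocks and is bounded by $1/\ell$. Extend $P_\ell u$ by reflection, and let $v(x)$ be its average over $x+\{0,\dots,\ell-1\}^2$. Then $v(x)-P_\ell u(x)$ and the components of $\ell Dv(x)$ are averages of sums of at most two such differences.

(iii) Consider a block $B$ of $P_\kappa$, of side $\ell'\in(\kappa/2,\kappa]$. Let

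$$W_B=\max_{\emptyset\ne U\subset B}\Big|\sum_{x\in U}Z(x)\Big|\Big/|\partial U|.$$

The maximum is attained on a connected set, because $|\partial U|$ is additive over components. Use the Ding–Wirth estimate, Gaussian concentration, and a union bound over the sign and a point of $U$. For a suitable $C$, the event $W_B>C(\log\kappa)^{3/4}$ then has probability at most $\kappa^{-4}$. Call $B$ *bad* in this case, and *good* otherwise.

For an image $h$, let $\tilde h=(h-P_\kappa h)\mathbf 1_B$, extended by zero to $\mathbb Z^2$. Let $J_B$ be the sum of the absolute differences of $h$ over the edges inside $B$. The co-area formula bounds $\langle Z,\tilde h\rangle$ by $W_B$ times the sum of the absolute differences of $\tilde h$ over all edges of $\mathbb Z^2$. Summing along rows and columns, the edges that leave $B$ contribute at most $C(J_B+\sum|\tilde h|/\ell')$. This is at most $CJ_B$ by the $\ell^1$ Poincaré inequality.

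Let $k_2=\kappa(Z-P_\kappa Z)$ on good blocks and $k_2=0$ on bad ones. Since $\sum_BJ_B\le\sqrt2\,TV(h)$, the bound on $\|k_2\|_*$ follows. By the Cauchy–Schwarz inequality on bad blocks, $\mathbb E\|\rho_2\|^2\le N\kappa^2/\ell'^2+\sqrt3N\le CN$. □

### 4.2 One length for two hyperparameters

Once the filter is strong enough to remove the noise, its two hyperparameters affect the risk through a single length, up to a bounded error.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $\kappa$ be large enough, $n\ge\kappa$ and $0\le\beta s\le n$, and assume that*

$$L:=\frac{\beta\lambda}{2\max(1,\beta s)}\ \ge\ C_0\,\kappa(\log\kappa)^{3/4}.$$

*Then*

$$\big|\beta^2R(\lambda,s)-V(\min(L,n))\big|\le C.$$

Proof — Take $C_0=4C_1$. Let $\ell$ be the largest power of two not exceeding $\min(L,n)$, and let $m=\hat u(\lambda,s)$. Either $\ell=n$ or $L<2\ell$, so Lemma 4 gives $u_0=v+k+\rho$ with

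$$\|k\|_*\le L/2,\qquad\mathbb E\|\rho\|^2\le CN,\qquad\mathbb E|Dv(x)|^2\le C/L^2.\tag{13}$$

In particular $L\,\mathbb E\,TV(v)\le CN$. We claim that

$$\mathbb E\|m-v\|^2+L\,\mathbb E\,TV(m)\le CN.\tag{14}$$

This is enough, because

$$\|m-u\|^2-\|u-P_\ell u\|^2=\|m-P_\ell u\|^2-2\langle k_1,m\rangle-2\langle\rho_1,m-P_\ell u\rangle,$$

and by (14) and Lemma 4 each term on the right has expected absolute value at most $CN$.

To prove (14), fix $u$ and $Z$, and write $\mathbb E_\pi$ for expectation under (1).

1) *Case $s\le1$.* Here $L=\lambda/2$, and

$$\langle m-u_0,m-v\rangle+L\,TV(m)\le L\,TV(v)+Ns^2.\tag{15}$$

For $s=0$, this is the optimality condition. For $s>0$, integration by parts gives $\mathbb E_\pi\langle h-u_0+L\nabla TV(h),h-v\rangle=Ns^2$. Then (15) follows from $\langle\nabla TV(h),h-v\rangle\ge TV(h)-TV(v)$ and Jensen's inequality. Substituting $u_0=v+k+\rho$ gives

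$$\|m-v\|^2+L\,TV(m)\le\|\rho\|^2+3L\,TV(v)+2N,$$

which proves (14).

2) *Case $1<s\le n$.* Let $b=\lambda/(2s^2)=L/s$. Extend $\pi$ with new mixing variables $r_x$, by applying (3) with $t=b|Dh(x)|$. Given $r$, the image $h$ is Gaussian, with mean $m_r=(I+L^2\Lambda_r)^{-1}u_0$ and covariance $s^2(I+L^2\Lambda_r)^{-1}$. Put

$$\Sigma=\mathbb E_\pi\sum_xr_x,\qquad d=L^2\,\mathbb E_\pi\mathcal D_r(m_r)\le\|u_0\|^2 .$$

By (4) and the form of the covariance,

$$\Sigma-N=b\,\mathbb E_\pi TV(h)=b^2\,\mathbb E_\pi\mathcal D_r(h)\le d/s^2+N.$$

Thus $\Sigma\le2N+d$. Since $m=\mathbb E_\pi m_r$, the Cauchy–Schwarz inequality gives

$$L\,TV(m)\le\sqrt{\Sigma d}\le N+d.\tag{16}$$

Now test the equation $m_r+L^2\Lambda_rm_r=u_0$ against $m_r-v$ and average over $r$. With $p(x)=L^2\,\mathbb E_\pi[w_xDm_r(x)]$, we obtain

$$\|m-v\|^2+d\le\langle k+\rho,m-v\rangle+\sum_xp(x)\cdot Dv(x).\tag{17}$$

At an inner pixel, we have $\mathbb E_\pi w_x\le C$. Indeed, the proof of Lemma 1 applies to $bDh(x)$, conditioned on all pixels except $x+e_1$ and $x+e_2$, because the quadratic part of its potential has Hessian $L^{-2}I\le I$. Hence $\sum_{x\text{ inner}}|p(x)|^2\le CL^2d$, and inner pixels contribute at most $d/4+CL^2\|Dv\|^2$ to the last sum in (17). At the other pixels, (4) gives

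$$|p(x)|\le L^2\,\mathbb E_\pi[w_x|Dh(x)|]\le L^2/b=Ls.$$

Finally, (16) gives $\langle k,m-v\rangle\le(N+d)/2+L\,TV(v)/2$. Inserting these bounds in (17),

$$\tfrac12\|m-v\|^2+\tfrac14d\le\tfrac12\big(N+L\,TV(v)+\|\rho\|^2\big)+CL^2\|Dv\|^2+Ls\sum_{x\text{ not inner}}|Dv(x)| .$$

By (13), the right side has expectation at most $C(N+ns)\le CN$. Together with (16), this proves (14). □

### 4.3 The factor two

The Bayesian choice for TV-LSE has $L=\kappa$, just below the range of Theorem 1. We treat it through its optimality.

**Theorem 2** *As $\kappa=\beta\sigma\to\infty$, uniformly over powers of two $n\ge\kappa$,*

$$\beta^2R_{LSE}\sim g\log\kappa,\qquad\beta^2R_{MAP}\sim g\log\min(\kappa^2,n).$$

*In particular, $R_{MAP}/R_{LSE}\to2$ if $n\ge\kappa^2$.*

Proof — TV-MAP has $L=\kappa^2$, so its risk follows from Theorem 1 and Proposition 1. For TV-LSE, it suffices to prove

$$V(\kappa)-C\log\log\kappa\le R_{LSE}\le V(\kappa)+5.\tag{18}$$

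Let $m=\mathbb E(u\mid u_0)$, and let $R_*=\mathbb E\|u-m\|^2/N$ be the smallest risk of any estimator. TV-LSE equals $m$ plus the average gray level of $u_0$. Hence $R_{LSE}=R_*+\kappa^2/N$, where $\kappa^2/N\le1$. The estimator $P_\kappa u_0$ has risk at most $V(\kappa)+4$. This proves the upper bound, and shows that $R_*\le C\log\kappa$.

For the lower bound, return to the mixing variables of the prior, and let $m_r=\mathbb E(u\mid u_0,r)$. Given $r$, consider an eigenvector of $\Lambda_r$ with eigenvalue $\nu>0$. In this direction, $u-m_r$ has variance $\kappa^2/(1+\kappa^2\nu)$, and $m_r$ has variance $1/(\nu(1+\kappa^2\nu))$. Therefore

$$\mathbb E\,\mathcal D_r(m_r)=\kappa^{-2}\,\mathbb E\|u-m_r\|^2\le NR_*/\kappa^2 .$$

Since $\mathbb E\sum r_x\le2N$, the Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E\,TV(m)\le\mathbb E\,TV(m_r)\le N\sqrt{2R_*}/\kappa .$$

Let $\ell$ be the largest power of two not exceeding $\kappa/\sqrt{\log\kappa}$, so that $\ell\,\mathbb E\,TV(m)\le CN$. Put $P^\perp=I-P_\ell$. As $m$ is a conditional expectation, Lemma 4(i) yields

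$$\mathbb E\|P^\perp m\|^2=\mathbb E\langle P^\perp u,P^\perp m\rangle=\mathbb E\langle k_1,m\rangle+\mathbb E\langle\rho_1,P^\perp m\rangle\le CN+\tfrac12\mathbb E\|P^\perp m\|^2 .$$

Consequently

$$NR_*\ge\mathbb E\|P^\perp(u-m)\|^2=NV(\ell)-\mathbb E\|P^\perp m\|^2\ge N(V(\ell)-C).$$

By (10), $V(\kappa)-V(\ell)\le C\log\log\kappa$, which proves (18). □

A single sample from the posterior has risk exactly $2R_{LSE}$ (see, e.g., [4]). For $n\ge\kappa^2$, the mode is thus asymptotically no more accurate than a random draw. Moreover, by orthogonality,

$$\frac1N\,\mathbb E\|\hat u_{MAP}-\hat u_{LSE}\|^2=R_{MAP}-R_{LSE}\sim g\beta^{-2}\log\kappa,$$

whereas the general bound of [7] is $\beta^{-2}\kappa^2$.

Theorem 1 also describes the passage from one filter to the other. Keep $n\ge\kappa^2$ and $\lambda=2\beta\sigma^2$, and take $\beta s=\kappa^\alpha$ with $0\le\alpha<1$ fixed. Then $R(\lambda,s)/R_{LSE}\to2-\alpha$.

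### 4.4 The best ROF weight

It remains to see whether the loss is due to the ROF filter itself or to the weight that Bayes' formula assigns to it.

**Theorem 3** *Let $\kappa$ be large enough and $n\ge\kappa^2$. Every minimizer $\lambda^*$ of $R(\cdot,0)$ satisfies*

$$c\,\sigma(\log\kappa)^{3/4}\le\lambda^*\le C\sigma(\log\kappa)^{3/4},\qquad\beta^2\,|R(\lambda^*,0)-R_{LSE}|\le C\log\log\kappa .$$

*In particular, $R(\lambda^*,0)/R_{LSE}\to1$ as $\kappa\to\infty$.*

Proof — Let $L_0=C_0\kappa(\log\kappa)^{3/4}$. By Theorem 1, (10) and (18),

$$R(2L_0,0)\le V(L_0)+C\le R_{LSE}+C\log\log\kappa.$$

On the other hand, every estimator has risk at least $R_*\ge R_{LSE}-1$. This proves the bound on the risk.

*Large weights.* For a fixed integer $K$, Proposition 1 gives $V(2^KL_0)-V(L_0)\to Kg\log2$. Choose $K$ so that this limit exceeds twice the constant $C$ of Theorem 1. Since $V$ is nondecreasing, $R(\lambda,0)>R(2L_0,0)$ for all $\lambda\ge2^{K+1}L_0$ once $\kappa$ is large.

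*Small weights.* Let $M=\lfloor\sqrt\kappa\rfloor$. The domain contains at least $cN/\kappa$ disjoint translates $S$ of $[-M,M]^2$. In each of them, let $U$ attain the corresponding maximum $W_M$. The ROF solution $m$ satisfies $\|u_0-m\|_*\le\lambda/2$, and $TV(\mathbf 1_U)\le|\partial U|$. Hence

$$\sum_{x\in U}(m-u)(x)\ge(\kappa W_M-\lambda/2)\,|\partial U|.$$

Using $|\partial U|^2\ge16|U|$ and then Jensen's inequality,

$$\mathbb E\sum_{x\in S}(m-u)(x)^2\ge16\,(\kappa\,\mathbb EW_M-\lambda/2)_+^2 .$$

By the Ding–Wirth estimate, the right side exceeds $\kappa^2$ when $\lambda\le c\kappa(\log\kappa)^{3/4}$, for $c$ small and $\kappa$ large. Summing over $S$ gives $R(\lambda,0)\ge c\kappa$, which is larger than $R(2L_0,0)$.

The continuous function $R(\cdot,0)$ therefore attains its minimum, and does so only in the stated interval. □

These results concern images drawn from the prior, not natural images. They are also asymptotic: we obtain no rate in Proposition 1, and the experiments of [13] use values of $\lambda/(2s)$ close to $1$. We do not know a closed form for $g$, nor whether the $\log\log\kappa$ in Theorem 3 can be replaced by a constant.
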